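# Sharp Laws for the Cost of Coarse Reputations and Cheap Pseudonyms in Online Communities

Claude

*Autonomous unpublished manuscript*

*Abstract*—*A community that relies on noisy reports must give up some welfare to sustain cooperation. We determine how much when the designer may choose any reputation scheme and any social strategy. We consider a continuum of randomly matched agents who see their own reputations. They play a finite two-player game whose efficient profile is unique and is not a Nash equilibrium, and noisy reports statistically identify their actions. With $N$ reputations and effective discount factor $\delta$, the least welfare loss of a stationary norm has order $1/N+\sqrt{1-\delta}$. We find the leading constant in two regimes. First, if $N\to\infty$ and $(1-\delta)N^2\to0$, the loss is asymptotic to an explicit multiple of $1/N$, attained by a ladder. Time-varying rules can at best halve this constant. Second, if $N$ is unrestricted and a vanishing turnover rate $\alpha$ dominates impatience, the loss is asymptotic to a multiple of $\sqrt\alpha$, which we compute as a function of the whitewashing cost. In this limit, free whitewashing multiplies the loss by less than two, and two is the best bound over all games.*

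## I. INTRODUCTION

Members of online communities exchange services with strangers whom they will rarely meet again. Cooperation therefore rests on a social norm: a reputation scheme that summarizes reports about each member, and a social strategy that prescribes how members with given reputations treat each other. The operator has to decide how many reputations to use, how to update them, and how hard to make it to return under a new name. To make these decisions, it needs to know what the best possible norm achieves.

Social norms were introduced into matching games in [2] and [3], and a folk theorem with turnover and noisy records appears in [4]. Zhang, Park and van der Schaar [1] posed the design problem of maximizing welfare among sustainable norms, given report errors, turnover and whitewashing. They studied it in a gift-giving game, for schemes that lower a reputation by a fixed number of steps after a bad report. For maximum punishment schemes they showed that additional reputations never hurt. The optimum over all schemes was left undetermined.

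Related models give different answers about the number of reputations. For a seller facing short-lived buyers, two ratings are as good as many, and a loss persists [5]. For a fixed finite population, [6] reports asymptotic efficiency with two ratings and nonstationary recommendations. Token systems approach efficiency as the number of tokens grows [7], [8]. The rate $\sqrt{1-\delta}$ is known for repeated games among fixed players [8], [9]. On whitewashing, Friedman and Resnick [10] showed that when mistakes are rare, no equilibrium does much better than making newcomers pay dues. These results do not give the leading-order optimal loss of a large community at a fixed error rate.

We study the design problem of [1] over all finite reputation schemes, and for all finite two-player games satisfying assumptions (A1) and (A2) below. As in [1], there is a continuum of agents and each sees its own reputation. The results are as follows.

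- *Structure.* Every sustainable stationary outcome satisfies two inequalities per reputation. If they hold strictly at all interior cuts and agents are patient enough, a ladder with one-step moves sustains the outcome (Proposition 1).

- *Number of reputations.* If $N\to\infty$ and $(1-\delta)N^2\to0$, the optimal stationary loss is asymptotic to $I\ln(1+1/\gamma)/N$, where $I$ and $\gamma$ are computed from the one-shot game (Theorem 1). With service benefit $b$, cost $c$ and error probability $\varepsilon$, this is
$$\frac{\varepsilon(1-\varepsilon)}{1-2\varepsilon}\cdot\frac{c\ln(b/c)}{N}.$$
For all parameters, the loss has order $1/N+\sqrt{1-\delta}$ (Corollary 1).

- *Whitewashing.* If $N$ is unrestricted and turnover is small but dominates impatience, one Gaussian equation determines the leading term of the optimal loss (Theorem 2). In this limit, free pseudonyms less than double the loss (Corollary 2).

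- *Time-varying norms.* Clocks, public randomization and knowledge of past reputation distributions can at best halve the constant in the $1/N$ law (Theorem 3).

We use continuation values as in [11] and [12]. That incentives spread continuation values is familiar from [13], and the link between variance and likelihood ratios from [14]. Randomized ladders appear in finite-memory testing [15]. Our central step is an identity, in the spirit of Tanaka's formula, that accounts for this spreading separately at every level of the value distribution.

Sections II and III give the model and the design problem. Section IV analyzes optimal norms, and Section V treats whitewashing and time-varying norms. Section VI gives an example, and Section VII concludes.

## II. MODEL

### A. Repeated Matching Game

There is a unit mass of agents, and population frequencies equal probabilities. In each period, an agent plays a two-player game once in role 1 and once in role 2, with independently drawn partners. Role $i$ has a finite action set $A_i$ and payoff $\pi_i(a_1,a_2)$. Each action $a_i$ independently generates a report $y_i$ from a finite set, with law $p_i(\cdot|a_i)$. We assume throughout:

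**(A1)** The sum $\pi_1+\pi_2$ has a unique maximizer $a^*$, with value $U^e$, and $a^*$ is not a Nash equilibrium.

**(A2)** For each $i$, the laws $p_i(\cdot|a_i)$ have full support and are linearly independent.

The gift-giving game of [1] is the case in which role 1 serves or declines and role 2 has no choice. Service costs the server $c>0$ and gives the client $b>c$. Reports are wrong with probability $\varepsilon\in(0,1/2)$.

After each period, every agent is replaced with probability $\alpha\in[0,1)$. Agents have discount factor $\beta\in(0,1]$, and we assume $\delta=\beta(1-\alpha)<1$.

For an agent's own two actions $a=(a_1,a_2)$, let $p(y|a)$ be the law of its two reports $y=(y_1,y_2)$, and let $E_a$ be the corresponding expectation. These product laws are also linearly independent.

### B. Incentive Schemes Based on a Social Norm

*Definition 1 (Social norm).* A social norm consists of:

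1) a finite set of reputations and a distribution $\nu$ of initial reputations;
2) a social strategy, which maps the two reputations in a match to a lottery over pairs of private messages from a finite set, each containing an instructed action;
3) an update rule, which draws an agent's next reputation as a function of the reputations, messages and reports in its two matches.

Before acting, an agent sees its *view* $o$: its reputation, its partners' reputations and its two messages. Let $a(o)$ be its instructed actions. Let $r(o,a)$ be its expected period payoff from actions $a$ when its partners obey. The norms of [1] are special cases.

## III. PROBLEM FORMULATION

### A. Sustainable Social Norms

We evaluate a norm at a stationary distribution $\eta$, which we count as part of the norm. If $\theta\sim\eta$ and $\theta'$ is the updated reputation of an obedient agent, stationarity means
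$$\eta=(1-\alpha)\,\mathrm{Law}(\theta')+\alpha\nu.\tag{1}$$
Let $u(\theta)$ be the expected period payoff of a $\theta$-agent. Its long-term payoff is the unique solution of
$$v(\theta)=u(\theta)+\delta E[v(\theta')\mid\theta].\tag{2}$$

An *adjustment* is a function $z(o,y)$. It *enforces* the instructions if, for every reputation and every view that can occur with it,
$$a(o)\in\arg\max_a\{r(o,a)+E_a z(o,\cdot)\}.$$
Adding a function of $o$ to $z$ does not affect enforcement.

*Definition 2 (Sustainable and whitewash-proof norms).* A norm is *sustainable* if
$$z(o,y)=\delta\big(E[v(\theta')\mid o,y]-v(\theta)\big)$$
enforces its instructions. It is *whitewash-proof* at cost $c_w\in[0,\infty]$ if $v_{\rm new}-v(\theta)\le c_w$ for all $\theta$, where $v_{\rm new}=\sum_\theta\nu(\theta)v(\theta)$.

The conditional expectation here does not depend on the actions taken. By the one-shot deviation principle, the two conditions exclude all unilateral deviations, including repeated whitewashing.

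### B. Social Norm Design Problem

Social welfare is $U=\sum_\theta\eta(\theta)u(\theta)$, and the *loss* is $D=U^e-U$. Let $D^*(N,c_w)$ be the infimum of $D$ over sustainable, whitewash-proof norms with at most $N$ reputations. Here $N=\infty$ allows any finite number, and $c_w=\infty$ means permanent identities.

Three constants govern the answer. Write $\ell(a)=U^e-\pi_1(a)-\pi_2(a)$, so that $D$ is the average of $\ell$ over matches. The first constant is the largest private gain per unit of social loss:
$$\gamma=\max_{i,\;a\ne a^*}\frac{\pi_i(a)-\pi_i(a^*)}{\ell(a)}>0.$$
We abbreviate $\Lambda=\ln(1+1/\gamma)$.

Next, let $G(a)=\pi_1(a_1,a_2^*)+\pi_2(a_1^*,a_2)-U^e$ be the gain from deviating, and set
$$\mathcal Z=\{z(y):\ E_{a^*}z=0,\ \ E_az\le-G(a)\text{ for all }a\},$$
$$I=\min_{z\in\mathcal Z}E_{a^*}z^+,\qquad V=\min_{z\in\mathcal Z}E_{a^*}z^2,$$
where $z^\pm=\max\{\pm z,0\}$. The set $\mathcal Z$ is nonempty by (A2), and $I,V>0$ by (A1). In the gift-giving game,
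$$\gamma=\frac c{b-c},\qquad\Lambda=\ln\frac bc,\qquad I=\frac{\varepsilon(1-\varepsilon)c}{1-2\varepsilon},\qquad V=\frac{\varepsilon(1-\varepsilon)c^2}{(1-2\varepsilon)^2}.$$

Below, $C$ denotes positive constants that depend only on the game and the report laws.

## IV. ANALYSIS OF OPTIMAL SOCIAL NORMS

### A. The Balance Between Incentives and Transfers

Let $e(\theta)$ be the probability that a $\theta$-agent has a match in which the instructed profile is not $a^*$. By (A1),
$$\sum_\theta\eta(\theta)e(\theta)\le CD.\tag{3}$$
We first show that an agent who is usually asked to play efficiently must face risk.

**Lemma 1.** There are $\lambda\in[0,1]$ and $R>0$, depending only on the game and the report laws, with the following property. Put
$$H(x)=\int_0^{\min\{|x|,R\}}(|x|-t)\,dt=\max_{|\xi|\le R}\,(x\xi-\xi^2/2).$$
If $X$ is a random variable such that $E[X\mid o,y]$ enforces the instructions, then
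$$E[\lambda X^++(1-\lambda)X^-\mid\theta]\ge I-Ce(\theta),\tag{4}$$
$$E[H(X)\mid\theta]\ge V/2-Ce(\theta).\tag{5}$$

*Proof*: For weights $q(a)\ge0$, let
$$\xi_q(y)=\sum_aq(a)\Big(1-\frac{p(y|a)}{p(y|a^*)}\Big).$$
Then $E_{a^*}\xi_q=0$ and $E_{a^*}[z\xi_q]=\sum_aq(a)(E_{a^*}z-E_az)$.

Let $B$ be the event $a(o)=a^*$. On $B$, enforcement gives $E_{a^*}z-E_az\ge r(o,a)-r(o,a^*)$. The right side differs from $G(a)$ by at most $C$ times the conditional probability that a partner is instructed to depart from $a^*$. Hence
$$E[X\xi_q1_B\mid\theta]\ge q\cdot G-C\|q\|_1e(\theta).$$

Lagrange duality for the programs defining $I$ and $V$ gives
$$I=\max\{q\cdot G:\ q\ge0,\ \lambda\in[0,1],\ \lambda-1\le\xi_q\le\lambda\},$$
$$V/2=\max_{q\ge0}\{q\cdot G-E_{a^*}\xi_q^2/2\}.$$
At a maximizer of the first program, $\lambda X^++(1-\lambda)X^-\ge X\xi_q1_B$, which proves (4). At a maximizer of the second, take $R=\max|\xi_q|$. Then $H(X)\ge(X\xi_q-\xi_q^2/2)1_B$, which proves (5). ∎

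For a set $T$ of reputations, define its *advantage* by $J(T)=\sum_{\theta\in T}\eta(\theta)(u(\theta)-U)$. Creating an advantage costs welfare.

**Lemma 2.** $J(T)\le D(\gamma+\eta(T))$.

*Proof*: In a match with profile $a$, the participants in $T$ together gain at most $\gamma\ell(a)$ relative to $a^*$. Indeed, their gain is zero, the gain of one role, or $-\ell(a)$. Averaging gives $\sum_{\theta\in T}\eta(\theta)(u(\theta)-U^e)\le\gamma D$. ∎

The next identity shows that the advantage of the upper reputations pays for all movement across a given value. Write $v=v(\theta)$ and $v'=v(\theta')$ with $\theta\sim\eta$, and let $\tilde v$ be the value of a random newcomer.

**Lemma 3 (Balance identity).** Let $x\in\mathbb R$ and $\{v>x\}\subseteq T\subseteq\{v\ge x\}$. Put $s=1-\eta(T)$ and
$$f(t)=s(t-x)^++(1-s)(x-t)^+,$$
$$\Omega=E[(v'-x)^+;\theta\notin T]+E[(x-v')^+;\theta\in T].$$
Then
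$$\delta\Omega+(1-\beta)Ef(v)+\alpha\beta Ef(\tilde v)=J(T).\tag{6}$$

*Proof*: Let $\chi=1_T(\theta)-(1-s)$. Then $E\chi=0$ and $E[\chi u]=J(T)$. Checking the cases $\theta\in T$ and $\theta\notin T$ gives
$$Ef(v)=E[\chi v],\qquad Ef(v')=E[\chi v']+\Omega.$$
By (2), $\delta Ef(v')=Ef(v)-J(T)+\delta\Omega$. By (1), $\beta Ef(v)=\delta Ef(v')+\alpha\beta Ef(\tilde v)$. Eliminating $Ef(v')$ gives (6). ∎

Write $\Omega(x)$ for the case $T=\{v>x\}$. For a weight $\omega\ge0$, the integral $\int\omega\Omega$ is the expected integral of $\omega(x)|v'-x|$ over the segment between $v$ and $v'$. Keep only the part within distance $R$ of $v$, and use $\delta H(t)\ge H(\delta t)$ and (5). For a sustainable norm this yields
$$\delta\int\omega(x)\Omega(x)\,dx\ \ge\ \sum_\theta\eta(\theta)\Big(\frac V2-Ce(\theta)\Big)\inf_{|x-v(\theta)|\le R}\omega(x).\tag{7}$$

### B. Structure of Sustainable Outcomes

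Number the reputations of positive mass $1,\dots,n$. By (1), updates never leave this set. Write $\eta_k=\eta(k)$, $s_k=\eta_1+\dots+\eta_k$ and $J_k=J(\{k+1,\dots,n\})$, so that $J_0=J_n=0$. A *ladder* is a norm in which newcomers start at reputation 1 and reputations move by at most one step per period.

**Proposition 1.** (i) Consider a sustainable norm, with reputations numbered in increasing order of value. Its adjustment satisfies
$$\eta_kE[z^+\mid k]\le J_k,\qquad\eta_kE[z^-\mid k]\le J_{k-1}\qquad(1\le k\le n).\tag{8}$$

(ii) Conversely, take a positive distribution $\eta$ on $n\ge2$ reputations, a social strategy, and an enforcing adjustment with $|z|\le M$. Suppose that (8) holds, with slack at least $\zeta>0$ in the inequalities involving $J_1,\dots,J_{n-1}$. Put
$$h=2M+4\max_k(J_{k-1}+J_k)/\eta_k.$$
If $\delta\ge1/2$ and $3(1-\delta)hn\le\zeta$, some sustainable ladder has this social strategy and stationary distribution. It is whitewash-proof at $c_w=0$.

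*Proof*: (i) Apply (6) at $x=v(k)$, with $T=\{k+1,\dots,n\}$ and with $T=\{k,\dots,n\}$. Drop all terms on the left except the contribution of reputation $k$ to $\delta\Omega$. Jensen's inequality then gives (8).

(ii) Put $\omega_k=\alpha\beta h(1-s_k)-(1-\delta)h(k-1)\eta_k$ and $\bar\omega=\sum_{k=1}^n\omega_k$. Define
$$Q_k=J_k+\sum_{j>k}\omega_j-(1-s_k)\bar\omega\quad(0\le k\le n),$$
$$P_k=Q_k+\alpha\beta h(1-s_k)\quad(1\le k\le n).$$
Then $Q_0=P_n=0$. Since $\alpha\beta\le1-\delta$, both $P_k$ and $Q_k$ are within $3(1-\delta)hn\le\zeta\le J_k$ of $J_k$ for $1\le k<n$.

Move a $k$-agent up and down with the respective probabilities
$$\frac{z^++P_k/\eta_k-E[z^+\mid k]}{\delta h},\qquad\frac{z^-+Q_{k-1}/\eta_k-E[z^-\mid k]}{\delta h}.$$
The slack makes them nonnegative, and the choice of $h$ makes their sum at most one. By (8), no move leaves the ladder.

The net upward flow across cut $k$ is $(P_k-Q_k)/(\delta h)=\alpha(1-s_k)/(1-\alpha)$, which gives (1). Moreover,
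$$v(k)=\frac{U+\bar\omega}{1-\delta}+(k-1)h$$
satisfies $\eta_k\big((1-\delta)v(k)-u(k)\big)=P_k-Q_{k-1}$, which is (2). The adjustment of this ladder differs from $z$ by a function of $k$, so the ladder is sustainable. Newcomers have the lowest value. ∎

### C. Optimal Value of the Design Problem

In a nearly efficient norm, Lemmas 1 and 2 and Proposition 1 allow a reputation at rank $s$ to hold a mass of about $D(\gamma+1-s)/I$ at most. Covering all ranks therefore takes about $I\Lambda/D$ reputations. This count is sharp.

**Theorem 1.** Assume (A1) and (A2).

(i) For all $\alpha$, $\beta$, $c_w$ and finite $N$,
$$D^*(N,c_w)\ge\frac{I\Lambda}{N+C}.$$

(ii) If $N\to\infty$ and $(1-\delta)N^2\to0$, then $N D^*(N,c_w)\to I\Lambda$, uniformly in $c_w\in[0,\infty]$. Ladders attain this limit.

**Corollary 1.** For all $\alpha$, $\beta$, $c_w$ and $N\le\infty$,
$$C^{-1}\Big(\frac1N+\sqrt{1-\delta}\Big)\le D^*(N,c_w)\le C\Big(\frac1N+\sqrt{1-\delta}\Big).$$

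*Proof*: See Appendix A for both statements. ∎

Thus on the order of $(1-\delta)^{-1/2}$ reputations are necessary and sufficient to come within a constant factor of the unrestricted optimal loss.

## V. EXTENSIONS

### A. The Cost of Whitewashing

Whitewashing has no first-order effect in Theorem 1. It does have one when reputations are plentiful and turnover is the binding limitation. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2.** Assume (A1) and (A2). Suppose that $\alpha\downarrow0$, $(1-\beta)/\alpha\to0$ and $c_w\sqrt{2\alpha/V}\to w\in[0,\infty]$. Then
$$D^*(\infty,c_w)=\big(d(w)+o(1)\big)\sqrt{\alpha V/2},$$
where $d(w)$ is the unique positive root of
$$d\,\big[(\gamma+1)\Phi(d+w)-\Phi(d)\big]=\phi(d).\tag{9}$$

**Corollary 2.** If $\alpha\downarrow0$ and $(1-\beta)/\alpha\to0$, then
$$\frac{D^*(\infty,0)}{D^*(\infty,\infty)}\to\frac{d(0)}{d(\infty)}\in(1,2).$$
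The limit depends only on $\gamma$, and tends to $2$ as $\gamma\to\infty$.

*Proof*: See Appendix B for both statements. ∎

A fixed finite whitewashing cost gives $w=0$, so to first order it is no better than free pseudonyms. To make a difference, the cost must grow at least like $\alpha^{-1/2}$.

### B. Time-Varying Social Norms

Now let every part of the norm depend on the date, on past reputation distributions, and on exogenous public signals drawn at the start of each period. The initial distribution is arbitrary. Sustainability means that continuation values enforce the instructions after every public history. Let $D_t$ be the loss in period $t$.

**Theorem 3.** Assume (A1), (A2) and $\beta<1$. Every sustainable time-varying norm with at most $N$ reputations at each date satisfies
$$(1-\beta)\sum_{t\ge0}\beta^tE D_t\ge(1-o(1))\frac{I\Lambda}{2N},$$
where $o(1)\to0$ as $N\to\infty$, uniformly over $\alpha$, $\beta$ and the norm.

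*Proof*: See Appendix C. ∎

The efficiency of binary ratings reported in [6] therefore has no counterpart in a continuum, where a single agent cannot move the public distribution.

## VI. ILLUSTRATIVE EXAMPLE

Take the gift-giving game with $c=1$ and $\varepsilon=0.2$. Table 1 gives the leading terms of the optimal loss in the regimes of Theorems 1 and 2.

TABLE 1. Leading terms of the optimal loss (rounded).

| $b$ | $N$ reputations | Permanent identities | Free pseudonyms |
|---|---|---|---|
| 2 | $0.185/N$ | $0.130\sqrt\alpha$ | $0.239\sqrt\alpha$ |
| 10 | $0.614/N$ | $0.425\sqrt\alpha$ | $0.67\sqrt\alpha$ |

For comparison, consider the maximum punishment schemes of [1] with entry at the top. The lowest reputation has mass at least $(1-\alpha)\varepsilon$ and the highest has mass at least $\alpha$, so one of them has mass at least $\varepsilon/2$. Appendix A shows that every reputation has mass at most $CD$. The loss of these schemes is therefore bounded away from zero, however many reputations they use and however patient the agents are.

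## VII. CONCLUSIONS

Under (A1) and (A2), we found the order of the optimal stationary loss for all parameters. We also found its leading constant in two limits, one governed by the number of reputations and the other by turnover. Both lower bounds follow from one balance identity.

We have not determined the constant between these regimes, or whether the factor two in Theorem 3 is attained. Our constructions use randomized updates tuned to the parameters, and we do not study convergence to their stationary distributions. Schemes that hide an agent's reputation from the agent itself lie outside the model.

## APPENDIX A: PROOFS OF THEOREM 1 AND COROLLARY 1

*Lower bound.* By (4), (8) and Lemma 2,
$$\eta_k(I-Ce(k))\le\lambda J_k+(1-\lambda)J_{k-1}\le D(\gamma+1-s_{k-1}).\tag{10}$$
With (3), this gives $\max_k\eta_k\le CD$. Also,
$$\Lambda=\sum_k\ln\frac{\gamma+1-s_{k-1}}{\gamma+1-s_k}\le\sum_k\frac{\eta_k}{\gamma+1-s_k}\le\sum_k\frac{\eta_k}{\gamma+1-s_{k-1}}+\gamma^{-2}\sum_k\eta_k^2.\tag{11}$$
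Inserting (10) and (3) gives $I\Lambda\le(N+C)D$, which proves (i).

*Standard strategies.* Relabel the roles so that $\gamma$ is attained by role 1 at a profile $\hat a$, and put $\hat\ell=\ell(\hat a)$. Relative to $a^*$, this profile gives $\gamma\hat\ell$ to role 1 and takes $(\gamma+1)\hat\ell$ from role 2.

Our norms have two *special* reputations, the outcast and the veteran. All others are *ordinary*. Messages announce which of the following modes applies.

- A match with an outcast, or with two veterans, plays a fixed, possibly mixed, Nash equilibrium.
- A veteran and an ordinary agent play a profile that maximizes the veteran's payoff.
- Two ordinary agents play $a^*$ or the *transfer* $\hat a$.

Special agents always play myopic best responses, so we set $z=0$ for them. By (A1), there is $\Gamma>0$ such that an outcast earns at most $U^e-2\Gamma$ and a veteran with ordinary partners earns at least $U^e+2\Gamma$.

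For an ordinary agent with two matches in mode $a^*$, we use a chosen $z^\circ\in\mathcal Z$. For each of the finitely many other combinations of modes and instructions, (A2) supplies an adjustment that makes $r(o,a)+E_az$ constant in $a$. We normalize it to have mean zero under obedience. The resulting adjustment is bounded and enforcing.

*Upper bound.* Let $z^\circ$ attain $I$. Fix a small $\rho>0$ and let $x\downarrow0$. Divide the ranks $[0,1]$ at
$$\rho x,\qquad\rho^2,\qquad1-\rho^2,\qquad1-\rho x$$
into outcasts, low agents, middle agents, high agents and veterans.

A high agent in role 1 and a low agent in role 2 play the transfer with probability $x/[\hat\ell(\rho^2-\rho x)^2]$. Ordinary matches otherwise play $a^*$. Transfers have mass $x/\hat\ell$, and matches with special agents have mass at most $4\rho x$. Hence $x\le D\le(1+C\rho)x$.

Let $J(s)$ be the advantage of the ranks above $s$. It is linear on each class. On the middle class, the transfers contribute $\gamma x$, so for some constant $C_1$,
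$$J(s)\ge\gamma x-C\rho x+(1-s)D\ge(1-C_1\rho)\,x\,(\gamma+1-s).$$
For small $x$, both $J(\rho x)$ and $J(1-\rho x)$ are at least $\Gamma\rho x$. Since $\rho$ is small, it follows that $J\ge\Gamma\rho x$ on the low and high classes. Every ordinary agent has $Ez^+=Ez^-=I+O_\rho(x)$.

Split each of the low and high classes into $\lceil2I\rho/(\Gamma x)\rceil$ equal reputations. Each has mass at most $\Gamma\rho x/(2I)$. Split the middle class into $\lceil I\Lambda/((1-2C_1\rho)x)\rceil$ reputations, over which $\ln(\gamma+1-s)$ changes by equal amounts. Each of these satisfies
$$I\eta_k\le(1-2C_1\rho)\,x\,(\gamma+1-s_k)+O(x^2).$$

Thus (8) holds for small $x$. All masses and interior slacks are at least a positive multiple of $x$, depending on $\rho$, and $J\le Cx$. The number $h$ in Proposition 1 is therefore bounded as $x\to0$.

At most $(1+C\rho)I\Lambda/x+5$ reputations are used. Take $x=(1+C_2\rho)I\Lambda/N$ with $C_2$ a large constant. Proposition 1(ii) then gives $N_\rho$ and $c_\rho>0$ such that
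$$D^*(N,0)\le(1+C\rho)\frac{I\Lambda}N\quad\text{whenever }N\ge N_\rho\text{ and }(1-\delta)N^2\le c_\rho.\tag{12}$$
Since $D^*$ is nonincreasing in $c_w$ and $\rho$ is arbitrarily small, (ii) follows. ∎

*Proof of Corollary 1.* Fix $\rho$ and put $N'=\min\{N,\lfloor\sqrt{c_\rho/(1-\delta)}\rfloor\}$. If $N'\ge N_\rho$, the upper bound follows from (12). Otherwise $1/N+\sqrt{1-\delta}$ is bounded below, and repeated Nash play suffices.

For the lower bound, it remains to show that $CD\ge\sqrt{1-\delta}$. We may assume that $D$ is small, so that all $\eta_k\le1/8$. Choose $j$ and $k$ with $s_j\in[1/8,1/4]$ and $s_k\in[3/4,7/8]$.

Apply (6) at these two cuts, with $x=v(j)$ and $x=v(k)$. In both cases $f(t)\ge|t-x|/8$. Adding the two identities and using $1-\delta=1-\beta+\alpha\beta$ gives
$$(1-\delta)(v(k)-v(j))\le CD.$$
Next use (7), with $\omega$ the indicator of $[v(j)-R,v(k)+R]$. Since $\delta\Omega\le(\gamma+1)D$,
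$$V/4-CD\le(\gamma+1)D\,(v(k)-v(j)+2R)\le CD^2/(1-\delta)+CD.$$
This proves the claim. ∎

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 2

Put $S=\sqrt{V/(2\alpha)}$, so that $\alpha S=\sqrt{\alpha V/2}$. Let $\mu(t)=e^{dt-t^2/2}$ and
$$\Psi(d,w)=d\Big[(\gamma+1)\int_{-w}^0\mu+\gamma\int_0^\infty\mu\Big].$$
Equation (9) says that $\Psi(d,w)=1$. Rescaling the integration variable by $d$ shows that $\Psi$ increases strictly in $d$, from $0$ to $\infty$. It is also strictly increasing in $w$ and continuous on $[0,\infty)\times[0,\infty]$. Hence $d(w)$ is well defined, continuous and strictly decreasing.

*Lower bound.* Take feasible norms along a subsequence with $D/(\alpha S)\to d<\infty$. Let $w_\alpha=c_w/S$. Let $F$ be the distribution function of $Y=(v-v_{\rm new})/S\ge-w_\alpha$, and put $W(t)=1_{t>0}-F(t)$.

Lemmas 2 and 3, together with $Ef(\tilde v)\ge f(v_{\rm new})$, give
$$\frac{\delta\,\Omega(v_{\rm new}+St)}{\alpha S}+\beta tW(t)\le\frac D{\alpha S}\big(\gamma+1_{t\le0}+W(t)\big).$$
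Multiply by $\mu(t)$ and integrate over $t\ge-w_\alpha$. Both $\Omega$ and $W$ vanish below this range.

The function $\mu$ is bounded and Lipschitz, $\alpha S^2=V/2$, and $D\to0$. By (7) and (3), the first term therefore contributes at least $E\mu(Y)-o(1)$. Integration by parts gives
$$E\mu(Y)=1+\int(d-t)\mu W.$$
The terms containing $W$ cancel up to $o(1)$, leaving $1\le\Psi(d,w_\alpha)+o(1)$. Thus $d\ge d(w)$.

For the upper bound, we first implement a prescribed distribution of values.

**Lemma 4.** Fix $d>0$, $0\le w<\infty$ and $K>0$. Let $g$ be a positive, continuous, piecewise $C^1$ density on $[-w,K]$, with distribution function $F$. Define $m$ by
$$mg=g'+(d-t)g+1_{t>0}-F.$$
If $\alpha\downarrow0$ and $(1-\beta)/\alpha\to0$, there are sustainable norms, whitewash-proof at cost $wS$, with
$$\limsup\frac D{\alpha S}\le\max\Big\{d,\ \frac{\int m^+g}{\gamma+1},\ \frac{\int m^-g}\gamma\Big\}+C\big(g(-w)+g(K)\big).\tag{13}$$

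*Proof*: Use a standard strategy from Appendix A, with $z^\circ$ attaining $V$.

*Step 1: Reputations.* Reputations are balances $x$. They are the outcast $-wS$, the veteran $KS$, and a grid of mesh at most $\alpha$ spanning $[-wS+M,KS-M]$. The constant $M$ is chosen below. To *round* a balance is to replace it by the mean-preserving lottery over the adjacent reputations. Newcomers receive the rounding of $0$.

*Step 2: Social strategy.* For ordinary $x$, put
$$q_1(x)=\frac{\alpha S\,m^-(x/S)}{\gamma\hat\ell},\qquad q_2(x)=\frac{\alpha S\,m^+(x/S)}{(\gamma+1)\hat\ell},$$
and put $q_i=0$ at the special reputations. Given a provisional distribution $\eta$, let $\iota$ be the mass of special agents. Let $\bar q_i$ be the mean of $q_i$, and let $\bar q=\max\{\bar q_1,\bar q_2,\alpha Sd/\hat\ell\}$.

Ordinary agents $x$ in role 1 and $\tilde x$ in role 2 play the transfer with probability
$$\frac{q_1(x)q_2(\tilde x)+(\bar q-\bar q_2)q_1(x)+(\bar q-\bar q_1)q_2(\tilde x)}{\bar q}=O(\alpha S).$$
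The mass of transfers is at most $\bar q-(\bar q-\bar q_1)(\bar q-\bar q_2)/\bar q\le\bar q$. Hence
$$D\le\hat\ell\,\bar q+C\iota.\tag{14}$$

An ordinary agent plays the transfer in role $i$ with probability $q_i(x)(1+O(\iota))$, plus a term independent of $x$. Therefore
$$u(x)=u^0+\alpha S\big[d-m(x/S)+O(\iota)\big],$$
where $u^0=U^e+O(\alpha S+\iota)$ is independent of $x$ and continuous in $\eta$.

*Step 3: Updates.* Put $j(x)=u^0-u(x)$, except that $j$ is truncated to be at least $\Gamma$ at the outcast and at most $-\Gamma$ at the veteran. The next balance $x'$ is the rounding of
$$\big(x+j(x)+z(o,y)\big)/\delta.$$
Since $(1-\delta)S\to0$, the displacement before rounding is bounded by a constant, which we take as $M$. At both ends it points inward. The rule is thus well defined for small $\alpha$.

The map from $\eta$ to the next distribution is continuous. Brouwer's theorem gives a stationary $\eta$, which we now fix.

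*Step 4: Incentives.* Let $t=x/S$, $t'=x'/S$ and $f\in C^2[-w,K]$. Stationarity gives
$$\sum_x\eta(x)\Big\{\frac{1-\alpha}\alpha E[f(t')-f(t)\mid x]+f(0)-f(t)\Big\}=o(1).\tag{15}$$
We have $(1-\delta)/\alpha\to1$. By Taylor's formula, $\alpha^{-1}E[f(t')-f(t)\mid x]$ equals
$$\big(t-d+m(t)+O(\iota)\big)f'(t)+k(x)f''(t)+o(1)$$
at ordinary $x$, where $k(x)=E[(x'-x)^2\mid x]/V$ is bounded. At special $x$, it equals $(j(x)f'(t)+o(1))/(\alpha S)$.

Choosing $f'(-w)=1$ and $f'(K)=-1$ in (15) shows that $\iota=O(\alpha S)$. Thus $u^0\to U^e$, and the truncation of $j$ is inactive for small $\alpha$.

Then $v(x)=u^0/(1-\delta)+x$ solves (2), and the norm's adjustment is $z$ plus a function of $x$. The norm is sustainable, and it is whitewash-proof at cost $wS$.

*Step 5: Limit distribution.* We identify the limit through its stationary adjoint relation, a standard method for reflected diffusions [16]. Pass to a subsequence along which the law of $t$ converges, and along which $\eta(x)|j(x)|/(\alpha S)$ converges to $B_-$ at the outcast and to $B_+$ at the veteran.

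Ordinary agents have two matches in mode $a^*$ with probability tending to one. Hence $k\ge1-o(1)$ uniformly, and $k\to1$ uniformly at distance at least $2M$ from the ends.

In (15), take $f''\ge0$ and $f(0)=f'(0)=0$. Then $f$ and $f'$ are bounded by a fixed multiple of $\int f''$, and so is the limiting mean of $f''$. The limit law therefore has a bounded density $g_\infty$. In particular, the end regions and the discontinuities of $m$ are negligible. For all $f\in C^2$ we obtain
$$\int\big[f''+(t-d+m)f'+f(0)-f\big]g_\infty+B_-f'(-w)-B_+f'(K)=0.$$

Let $F_\infty$ be the distribution function of $g_\infty$. The last equation is the weak form of
$$g_\infty'=(t-d+m)g_\infty-1_{t>0}+F_\infty,\qquad g_\infty(-w)=B_-,\quad g_\infty(K)=B_+.$$
The density $g$ satisfies the same differential equation. Thus $\Delta=F_\infty-F$ satisfies $\Delta''=(t-d+m)\Delta'+\Delta$ and vanishes at both ends.

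Let $\omega>0$ solve $\omega'=-(t-d+m)\omega$. Multiplying by $\omega\Delta$ and integrating gives $\int\omega(\Delta'^2+\Delta^2)=0$. Hence $g_\infty=g$.

It follows that $\hat\ell\bar q/(\alpha S)$ converges to the maximum in (13), and that $\limsup\iota/(\alpha S)\le(g(-w)+g(K))/\Gamma$. Now (14) gives (13). ∎

*Upper bound.* First let $w$ be finite and $d=d(w)$. Define
$$F_*(t)=\frac{d(\gamma+1)}{\mu(t)}\int_{-w}^t\mu\quad(-w\le t\le0),\qquad1-F_*(t)=\frac{d\gamma}{\mu(t)}\int_t^\infty\mu\quad(t\ge0).$$
These agree at $0$ because $\Psi(d,w)=1$. The derivative $g_*$ is continuous and satisfies
$$g_*+t(1_{t>0}-F_*)=d(\gamma+1-F_*).\tag{16}$$
It is positive, because $\mu'=(d-t)\mu$ implies $(d-t)\int_{-w}^t\mu<\mu(t)$ and $(t-d)\int_t^\infty\mu<\mu(t)$.

We have $g_*(-w)=d(\gamma+1)$. The Gaussian tail estimate gives $t(1-F_*(t))\to d\gamma$ as $t\to\infty$, and hence $g_*(t)\to0$.

Apply Lemma 4 to $g=\chi g_*/Z$ on $[-w,K]$. Here $\chi$ rises linearly from $\rho$ to $1$ on $[-w,-w+\rho]$ and then equals $1$, and $Z$ normalizes. Differentiating (16) gives
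$$mg=\frac{\chi'g_*}Z+\Big[1_{t>0}-F-\frac{\chi\,(1_{t>0}-F_*)}Z\Big].$$

Let $\rho\to0$. The first term is nonnegative, and its integral tends to $d(\gamma+1)/F_*(K)$. The bracket converges boundedly almost everywhere to $-1_{t>0}(1-F_*(K))/F_*(K)$. Therefore
$$\limsup\int m^+g\le\frac{d(\gamma+1)}{F_*(K)},\qquad\limsup\int m^-g\le\frac{K(1-F_*(K))}{F_*(K)}.$$
Also $g(-w)\to0$ and $g(K)\to g_*(K)/F_*(K)$. Letting $K\to\infty$ makes the right side of (13) arbitrarily close to $d(w)$.

If $c_w/S\to0$, use this construction with $w=0$. If $c_w/S\to w>0$, use it with any finite $w'<w$, and then let $w'\uparrow w$. This proves Theorem 2. ∎

*Proof of Corollary 2.* Strict monotonicity gives $d(0)>d(\infty)$. Put $d=d(\infty)$. By (9) and Jensen's inequality,
$$\gamma d=\phi(d)-d\,\Phi(-d)=\phi(d)\int_0^\infty se^{-sd-s^2/2}\,\mathrm ds\ge\phi(d)e^{-d\sqrt{\pi/2}}.$$
To obtain $d(0)<2d$, we show that $\Psi(2d,0)=2\gamma d\,\Phi(2d)/\phi(2d)$ exceeds one.

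If $d\ge1/2$, then
$$\Psi(2d,0)\ge2\Phi(2d)\,e^{3d^2/2-d\sqrt{\pi/2}}\ge2\Phi(1)e^{-\pi/12}>1.$$
If $d<1/2$, Jensen's inequality gives $\Phi(2d)/\phi(2d)\ge\sqrt{\pi/2}\,e^{2d\sqrt{2/\pi}}$. Hence
$$\ln\Psi(2d,0)\ge d\big(2\sqrt{2/\pi}-\sqrt{\pi/2}-d/2\big)>0.$$

Finally, as $\gamma\to\infty$, both roots tend to zero. Equation (9) then gives $\gamma d(0)\to2\phi(0)$ and $\gamma d(\infty)\to\phi(0)$. ∎

## APPENDIX C: PROOF OF THEOREM 3

Let $\psi(s)=(\gamma+1-s)^{-1}-\Lambda$. This function is increasing and convex, and has mean zero on $[0,1]$. For a bounded random variable $Y$, let $\mathcal A(Y)$ be the maximum of $E[Y\psi(s)]$ over couplings of $Y$ with a uniform variable $s$.

This is a rank-dependent functional [17], and the maximum is attained when $Y$ increases with $s$. It is nonnegative and positively homogeneous. Mixing couplings shows that it is concave under mixtures of laws.

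Condition on the public history at date $t$, and let $\mathcal A_t$ be this functional of the current distribution of values. Let $v'$ be the value of an agent's updated reputation, averaged over the next public signal. Using one coupling for all such signals, and then concavity to remove the newcomers, gives
$$\beta E_t\mathcal A_{t+1}\ge\mathcal A(\delta v').$$

Write $\delta v'=v-u+X$, where $E[X\mid\theta]=0$. Order the reputations by current value, and assign the ranks $(s_{k-1},s_k]$ to reputation $k$. Within this interval, let $X$ increase with $s$. This coupling gives
$$\beta E_t\mathcal A_{t+1}\ge\mathcal A_t-E[u\psi(s)]+E[X\psi(s)].\tag{17}$$

Lemmas 1 and 2 do not use stationarity. Integration by parts and Lemma 2, interpolated linearly between cuts, give
$$E[u\psi(s)]=\int_0^1\psi'(s)J(s)\,ds\le\Lambda D_t.$$

Let $L_k(r)$ be the integral over $[r,1]$ of the quantile function of $X$ given $k$. It is concave and vanishes at $0$ and $1$. Its maximum is $E[X^+\mid k]$, which is at least $I-Ce(k)$ by (4). Its integral is at least half its maximum. Thus
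$$E[X\psi(s)\mid k]=\eta_k\int_0^1\psi'(s_{k-1}+\eta_kr)L_k(r)\,dr\ge\tfrac12\eta_k\psi'(s_{k-1})\,(I-Ce(k))^+.$$

Put $Q=\sum_k\eta_k^2\psi'(s_{k-1})$. Since $\max_k\eta_k\le C\sqrt Q$, (3) gives
$$E[X\psi(s)]\ge\big(IQ/2-CD_t\sqrt Q\big)^+.\tag{18}$$
By (11) and the Cauchy–Schwarz inequality, $\Lambda\le\sqrt{NQ}+CQ$. Hence $Q\ge(1-o(1))\Lambda^2/N$.

Fix $\rho\in(0,1)$. If $D_t\le I\Lambda/(2\rho N)$ and $N$ is large, the right side of (18) is at least $(1-\rho)I\Lambda^2/(2N)$. Otherwise $\rho\Lambda D_t$ already exceeds this amount. In both cases, (17) yields
$$(1+\rho)\Lambda D_t\ge(1-\rho)\frac{I\Lambda^2}{2N}+\mathcal A_t-\beta E_t\mathcal A_{t+1}.$$
Multiply by $\beta^t$, take expectations and sum over $t$. Values are bounded, so the last two terms telescope to $E\mathcal A_0\ge0$. Since $\rho$ is arbitrary, the theorem follows. ∎
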